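# On Recovering the Shortcut-Free Accuracy from the Logits of One Bayes Classifier: Identification and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained under a spurious correlation loses accuracy when the correlation disappears. Before paying to rebalance the data, one would like to know how much accuracy can be regained. Wang and Wang (2024) estimate this by fitting a Gaussian formula to runs at two correlation ratios. We show that the logits of one run suffice, with no Gaussian assumption and no group labels.

We assume balanced binary labels and a model that outputs the Bayes logit of the training distribution. The invariant and spurious features may be arbitrarily entangled in the input, but they are independent given the label and have finite log-likelihood ratios. The spurious log-likelihood ratio is bounded by $h$, which holds with $h=\log\frac{\zeta}{1-\zeta}$ at correlation ratio $\zeta<1$. Then the joint distribution of logit and label on unbiased test data determines the accuracy of the best shortcut-free classifier. For $h\ge2$, the minimax error of estimating it from $n$ labeled logits is
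$$\Theta\Big(\min\Big\{1,\ \frac{h^2\log h}{\log n}\Big\}\Big),$$
with universal constants. Identification fails at $\zeta=1$. If the shift preserves the marginal distribution of the spurious features, then unlabeled training and testing logits already determine the ROC curves of both features, up to exchanging them.

## 1 INTRODUCTION

Machine learning models use whatever predicts the label during training. If waterbirds mostly appear over water, a model uses the background as well as the bird. On a test set with unrelated backgrounds, it then makes errors for two reasons. Some birds are hard to recognize, and some are recognizable but overruled by their background. Rebalancing the data can remove only the second kind of error. The value of any mitigation therefore depends on the **shortcut-free accuracy** $A^*$, which is the best accuracy attainable from the invariant feature.

Wang and Wang (2024) proposed to predict this value from biased training runs. In a Gaussian model, they express the testing accuracy of the best linear classifier through the correlation ratio $\zeta$ and two Mahalanobis distances, $m_{\rm inv}$ and $m_{\rm spur}$. They fit the distances to the accuracies at two ratios and extrapolate to $\zeta=1/2$. The extrapolation works well in most of their experiments with deep networks. This suggests that the separability of entangled features can be measured from a model's behavior even when the features are not Gaussian. Their analysis leaves open whether it can.

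Accuracies alone are not enough. Suppose that the spurious feature is a perfectly visible watermark, and that the invariant feature is a bit agreeing with the label with probability $p\in(0.5,0.9)$. For every $\zeta\ge0.9$, the Bayes classifier follows the watermark. Its training accuracy is $\zeta$ and its testing accuracy is $1/2$, whatever the value of $A^*=p$.

We show that the missing information is in the logits. The Bayes logit is a sum $U+S$ of an invariant and a spurious term. Neither term is observed, and both have unknown distributions. However, $U$ stays calibrated on the test set while $S$ becomes independent of the label, and this separates them. Under the assumptions of section 3.1 (a Bayes logit, conditionally independent features, $U$ finite, $|S|\le h$ and unbiased test data), our contributions are as follows.

- The labeled test logits of one model determine the distributions of $U$ and $S$, and hence $A^*$. There may be any number of unobserved spurious attributes. For one binary attribute with a known ratio and balanced test groups, the whole accuracy–ratio curve is determined.
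- If the spurious features have the same marginal in training and testing, unlabeled logits from the two domains suffice, up to an exchange of the two features. The exchange is impossible when $U$ is unbounded.
- For $h\ge2$, the minimax error for $A^*$ from $n$ labeled logits has order $\min\{1,h^2\log h/\log n\}$. The rate does not depend on the input dimension, and group labels do not improve it.
- The separability of the invariant feature, measured by its Bhattacharyya coefficient, is much easier to estimate. Its minimax error is $\exp(-\Theta(1+\log n/(h^2\log\log n)))$.

Section 2 discusses earlier work. Section 3 gives the assumptions and results, and section 4 discusses their scope. The proofs are in the appendix.

## 2 RELATED WORK

**Factors of Spurious Correlation.** The effects of the correlation ratio and of separability have been analyzed in specific generative models (Sagawa et al., 2020; Nagarajan et al., 2021; Wang and Wang, 2024; LaBonte and Muthukumar, 2026). We take the inverse problem from Wang and Wang. We keep their latent structure, drop the Gaussian distributions, and replace their best linear classifier by the unrestricted Bayes classifier. The additivity of logits under conditional independence is standard and is used by Eastwood et al. (2023). Wald et al. (2021) relate calibration across domains to the absence of spurious correlations. In our setting, the miscalibration on one domain determines the entire distribution of the spurious term.

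**Estimating Accuracy from Scores.** Ishida et al. (2023) estimate the Bayes error from soft labels. Ushio et al. (2026) obtain consistency under an unknown increasing distortion of the soft labels. With additive noise, their bound has a term proportional to the noise level that does not vanish with $n$. Shortcuts reorder the examples, so they are not an increasing distortion.

Without test labels, accuracy cannot be identified in general (Garg et al., 2022). Steinhardt and Liang (2016) identify the risk of an additive model, which need not be Bayes optimal, from three separately observed and conditionally independent views. They note that two views do not suffice in their setting. Theorem 3 needs a Bayes logit and a specific shift, but it uses two views and observes only their sum.

**Deconvolution with Unknown Noise.** Statistically, our problem is logistic regression with known coefficients and a measurement error of unknown distribution. Küchenhoff (1995) studies identification of the logistic model in a Gaussian setting. Schennach and Hu (2013) treat regression with additive independent outcome noise.

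The closest result is by Gassiat et al. (2022). Applied to the pair $(U,y)$, their identification theorem allows any $S$. It requires $U$ to have lighter than Gaussian tails and the two class-conditional Laplace transforms to have no common zero, so it excludes a Gaussian invariant feature. We impose neither condition and use the boundedness of $S$ instead. Like them, and like Meister (2007), we rely on analytic continuation. Their density estimation rates are powers of $\log\log n/\log n$. Our bound for $A^*$ has no $\log\log n$ factor and is also sharp in $h$.

Our lower bounds build on the periodic ambiguity of the lognormal moment problem (Stieltjes, 1894; Leipnik, 1981) and on approximation by Gauss quadrature (Wu and Verdú, 2010).

## 3 ANALYSIS OF THE LOGIT DISTRIBUTION

### 3.1 Problem Setup

Let $y\sim{\rm Uniform}\{-1,1\}$ and $\boldsymbol x=\Phi(\boldsymbol z_{\rm inv},\boldsymbol z_{\rm spur})$, where $\Phi$ is an unknown bimeasurable bijection. We make three assumptions.

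- **(A1)** In both training and testing, $\boldsymbol z_{\rm inv}\mid y\sim P_y$, where $P_+$ and $P_-$ are mutually absolutely continuous.
- **(A2)** In training, $\boldsymbol z_{\rm spur}\mid y\sim R_y$, independently of $\boldsymbol z_{\rm inv}$ given $y$. The laws $R_\pm$ are mutually absolutely continuous and $|\log(dR_+/dR_-)|\le h<\infty$.
- **(A3)** In testing, $\boldsymbol z_{\rm spur}\sim R_{\rm te}\ll R_-$, independently of $(y,\boldsymbol z_{\rm inv})$.

Suppose that $\boldsymbol z_{\rm spur}$ is generated from attributes $\boldsymbol a$ with $\mathbb P(y=1\mid\boldsymbol a)\in[1-\zeta,\zeta]$ in training. Then the bound in (A2) holds with $h=\log\frac\zeta{1-\zeta}$, however many attributes there are and however they depend on each other. The **four-group model** is the special case of one binary attribute $a$, with $\boldsymbol z_{\rm spur}\mid a\sim Q_a$. In it, $\mathbb P(a=y\mid y)$ equals $\zeta$ in training and $1/2$ in testing.

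The model outputs the Bayes logit $f(\boldsymbol x)=\log\frac{\mathbb P_{\rm tr}(y=1\mid \boldsymbol x)}{\mathbb P_{\rm tr}(y=-1\mid \boldsymbol x)}$, which minimizes the population cross-entropy. By conditional independence,
$$f=U+S,\qquad U=\log\frac{dP_+}{dP_-}(\boldsymbol z_{\rm inv}),\qquad S=\log\frac{dR_+}{dR_-}(\boldsymbol z_{\rm spur}).$$

Since $U$ is a log-likelihood ratio, its law given $y$ is $e^{yu/2}\lambda(du)$ for a single measure $\lambda$ with $\int e^{\pm u/2}d\lambda=1$. This measure encodes the ROC curve of the invariant feature. Let $\mu$ be the testing law of $S$. We write $\Theta_h$ for the set of all such pairs $\theta=(\lambda,\mu)$ with $\mu$ supported in $[-h,h]$.

We study the Bayes accuracy $A^*$ on the test distribution and the Bhattacharyya coefficient $B=\int\sqrt{dP_+dP_-}$. In the Gaussian model $B=e^{-m_{\rm inv}/2}$, so $-2\log B$ extends the separability used by Wang and Wang to arbitrary features. Define
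$$\Lambda(z)=\int e^{zu}\lambda(du),\qquad W(z)=\int e^{zs}\mu(ds),\qquad \omega(d\xi)=\frac{d\xi}{2\pi(\xi^2+1/4)}.$$
The function $W$ is entire, and $\omega$ is a probability measure. Expectations refer to the test distribution. The letters $c,C$ denote positive universal constants.

**Lemma 1. (Accuracy)** *For $|\mathrm{Re}\,z|\le1/2$, we have $|\Lambda(z)|\le1$ and*
$$G_\pm(z):=\mathbb E\big[e^{(z\mp1/2)f}\mid y=\pm1\big]=\Lambda(z)\,W(z\mp\tfrac12).\tag{1}$$
*Moreover, $B=\Lambda(0)$ and*
$$A^*=1-\frac12\int e^{-|u|/2}\lambda(du)=1-\frac12\int\Lambda(i\xi)\,\omega(d\xi).\tag{2}$$

The proof is in appendix A. The functions $G_\pm$ are observable, and the task is to factor them.

### 3.2 Identifying the Two Features

**Theorem 2. (Identification)** *(i) Under (A1)–(A3), the testing law of $(f,y)$ determines $\lambda$ and $\mu$, and hence $A^*$ and $B$. The value of $h$ need not be known.*

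*(ii) At $\zeta=1$, where $S$ may be unbounded, there are two four-group models with the same testing law of $(f,y)$ and different values of $A^*$. One of them has a Gaussian invariant feature.*

We prove this in appendix B. The ratio $G_-/G_+$ cancels the invariant feature and reveals $W(z+1)/W(z)$ on an interval. Analytic continuation then gives every moment of $e^S$.

Write $A(\zeta_{\rm te};\zeta_{\rm tr})$ for the accuracy at ratio $\zeta_{\rm te}$ of the Bayes classifier trained at ratio $\zeta_{\rm tr}$.

**Corollary 2.1.** *In the four-group model with known $\zeta\in(1/2,1)$, put $\Delta=\tanh(S/2)/(2\zeta-1)$. For all $\zeta_{\rm tr},\zeta_{\rm te}\in(0,1)$,*
$$A(\zeta_{\rm te};\zeta_{\rm tr})=\mathbb E\Big[\big(1+y(2\zeta_{\rm te}-1)\Delta\big)\,\mathbf 1\big\{y\big(U+2\,\mathrm{artanh}((2\zeta_{\rm tr}-1)\Delta)\big)>0\big\}\Big],$$
*with ties counted as $1/2$. The testing law of $(f,y)$ from one training run therefore determines all of these accuracies.*

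The four-group model has the further property that the shift preserves the marginal of the spurious feature. Whenever this holds, the labels can be dropped as well. Write the training law of $S$ given $y$ as $e^{ys/2}\nu(ds)$.

**Theorem 3. (Identification without Labels)** *Consider two models that satisfy (A1)–(A3) with $R_{\rm te}=(R_++R_-)/2$. Suppose that they have the same training law of $f$ and the same testing law of $f$. Then $(\tilde\lambda,\tilde\nu)=(\lambda,\nu)$ or $(\tilde\lambda,\tilde\nu)=(\nu,\lambda)$. If $U$ is unbounded, only the first case occurs, so the two unlabeled laws determine $A^*$, $B$ and the testing accuracy of $f$.*

The proof is in appendix C. For bounded $U$ the exchange cannot be ruled out, because both unlabeled laws are symmetric in the two features.

### 3.3 Bounding the Estimation Error

Analytic continuation is unstable, and both $\Lambda$ and $W$ may be tiny on large sets. Our main technical result controls the resulting loss. For $\theta,\tilde\theta\in\Theta_h$, define
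$$d(\theta,\tilde\theta)=\|G-\tilde G\|:=\sum_\pm\int|G_\pm(i\xi)-\tilde G_\pm(i\xi)|\,\omega(d\xi).$$

**Lemma 4. (Stability)** *Let $h\ge2$ and $L\ge3$. If $\theta,\tilde\theta\in\Theta_h$ and $d(\theta,\tilde\theta)\le e^{-L}$, then*
$$|A^*-\tilde A^*|\le C\,\frac{h^2\log h}{L},\qquad |B-\tilde B|\le C\exp\Big(-\frac{cL}{h^2\log L}\Big).$$

The proof is in appendix D. It finds an exponential tilt under which $S$ is concentrated, compares the two models at that tilt, and carries the comparison back to the observed frequencies.

Our estimator computes an empirical version $\hat G$ of $G$, selects a nearly closest member of $\Theta_h$, and reports its values of $A^*$ and $B$. The same estimator attains both upper bounds below.

**Theorem 5. (Minimax Rates)** *Let $h\ge2$ and $n\ge16$. For estimators that know $h$ and observe $n$ independent testing pairs $(f_j,y_j)$,*
$$c\min\Big\{1,\frac{h^2\log h}{\log n}\Big\}\ \le\ \inf_{\hat A}\sup_{\Theta_h}\mathbb E|\hat A-A^*|\ \le\ C\min\Big\{1,\frac{h^2\log h}{\log n}\Big\},$$
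$$c\exp\Big(-\frac{C\log n}{h^2\log\log n}\Big)\ \le\ \inf_{\hat B}\sup_{\Theta_h}\mathbb E|\hat B-B|\ \le\ C\exp\Big(-\frac{c\log n}{h^2\log\log n}\Big).$$
*Both lower bounds already hold in the four-group model with known $\zeta=1/(1+e^{-h})$, even if the estimator receives $n$ logits from each of the four groups.*

The upper bounds are proved in appendix E and the lower bounds in appendix F. The proof of the upper bound also covers an approximate logit.

**Corollary 5.1.** *In the setting of theorem 5, suppose that we observe a score $\hat f$ in place of $f$, where $\mathbb E\min\{1,|\hat f-f|\}\le\eta$ for a known $\eta\le1/2$. Then $A^*$ can be estimated with expected error at most $Ch^2\log h/\log\frac1{\eta+1/n}$.*

**Effect of the Correlation Ratio.** For a small target error $\epsilon$, the necessary and sufficient sample size satisfies $\log n\asymp h^2\log h/\epsilon$. Since $h\sim\log\frac1{1-\zeta}$ as $\zeta\to1$, a fixed precision requires superpolynomially many samples in the imbalance $1/(1-\zeta)$, and quasi-polynomially many suffice.

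**Effect of the Gaussian Assumption.** If the invariant feature is Gaussian as in Wang and Wang's model, then $m_{\rm inv}=\mathbb E[yf]/2$ for arbitrary spurious features. It can then be estimated at rate $n^{-1/2}$. Theorem 5 gives the cost of dropping that assumption. For fixed $h$, the error for separability still decays faster than every power of $\log n$, while the error for accuracy decays as $1/\log n$.

## 4 CONCLUSIONS

For conditionally independent features, the logits of one Bayes classifier on unbiased test data determine how much accuracy its shortcuts cost. The shortcuts need not be named or disentangled, provided that their log-likelihood ratio is bounded. We also determined the minimax error of this measurement jointly in the sample size and the strength of the correlation.

The results have several limits. They measure $A^*$ but do not construct a classifier that attains it. They apply to a trained network only to the extent that it approximates the Bayes logit. We make no claim about the running time of the estimator and report no experiments, and theorem 3 comes without a rate. Finally, the lower bounds show that uniformly precise predictions from logits at moderate sample sizes need assumptions beyond conditional independence. Finding the weakest assumptions that give polynomial rates is a natural next question.

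# Supplementary Materials

For a measure or density $\sigma$ on $\mathbb R$ and $y=\pm1$, write $\sigma_y(ds)=e^{ys/2}\sigma(ds)$. When comparing two models, put
$$F(z)=W(z+1)\tilde W(z)-W(z)\tilde W(z+1),\qquad r=\tilde W/W,\qquad z_\xi=-\tfrac12+i\xi.$$
Wherever the denominator is nonzero,
$$r(z)-r(z+1)=\frac{F(z)}{W(z)W(z+1)}.\tag{3}$$

## A Proof of Lemma 1

On $[-1/2,1/2]$, the function $\Lambda$ is convex and equals $1$ at both ends. Hence $|\Lambda(z)|\le\Lambda(\mathrm{Re}\,z)\le1$. In testing, $S$ is independent of $(U,y)$ and $U\mid y\sim\lambda_y$, which gives (1). Also, $B=\mathbb E[e^{U/2}\mid y=-1]=\Lambda(0)$.

By (A3), the Bayes rule on the test distribution is ${\rm sign}(U)$. Its error is $\frac12\int\min\{e^{u/2},e^{-u/2}\}\,d\lambda$. The identity $e^{-|u|/2}=\int e^{i\xi u}\omega(d\xi)$ and Fubini's theorem give (2). □

## B Proof of Theorem 2 and Corollary 2.1

We use two facts here and below.

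**Uniqueness.** Two compactly supported finite measures are equal if their Laplace transforms agree at $x,x+1,x+2,\dots$ for some real $x$. This is the Weierstrass theorem in the variable $e^s$.

**Realization.** Let $\lambda$ and $\nu$ be even measures that both integrate $\cosh(s/2)$ to $1$, with $\nu$ supported in $[-h,h]$. We allow $h=\infty$. Set $2\zeta-1=\tanh(h/2)$ and
$$P_y=\lambda_y,\qquad Q_a(ds)=\Big(\cosh\frac s2+a\,\frac{\sinh(s/2)}{\tanh(h/2)}\Big)\nu(ds).\tag{4}$$
These are probability measures, and $\zeta Q_y+(1-\zeta)Q_{-y}=\nu_y$. They define a four-group model with $U=\boldsymbol z_{\rm inv}$, $S=\boldsymbol z_{\rm spur}$ and $\mu=\cosh(s/2)\nu$.

*Proof of theorem 2(i).* Suppose that two models give the same law of $(f,y)$. For real $z\in[-1/2,1/2]$, all factors in (1) are positive, and $G_-(z)/G_+(z)=W(z+\frac12)/W(z-\frac12)$. Thus the entire function $F$ vanishes on $[-1,0]$, and so everywhere. Since $r(0)=1$, equation (3) gives $r(j)=1$ for all integers $j\ge0$. By uniqueness, $\mu=\tilde\mu$. Then (1) gives $\Lambda=\tilde\Lambda$ on $[-1/2,1/2]$, so $\lambda=\tilde\lambda$. □

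*Proof of theorem 2(ii).* Let $Z$ be standard normal. Let $Z'$ be an independent integer variable with $\mathbb P(Z'=k)\propto e^{-k^2/2}$. Consider the two test distributions
$$(U,S)=(y/2+Z,\ Z')\qquad\text{and}\qquad(U,S)=(y/2+Z',\ Z).$$
In both, the likelihood ratio of $U$ at $u$ is $e^u$ and $S$ is symmetric. Both are therefore realized by (4) with $h=\infty$. Both have $f=y/2+Z+Z'$. Their values of $A^*$ are $\mathbb P(Z>-1/2)\approx0.691$ and $\mathbb P(Z'\ge0)\approx0.699$. □

*Proof of corollary 2.1.* Write $Q_a=(1+a\Delta_0)\bar Q$, where $\bar Q=(Q_++Q_-)/2$. At any ratio $\zeta'$, the spurious feature given $y$ has law $(1+y(2\zeta'-1)\Delta_0)\bar Q$. Its log-likelihood ratio is $2\,\mathrm{artanh}((2\zeta'-1)\Delta_0)$. Taking $\zeta'=\zeta$ shows that $\Delta_0=\Delta$. Taking $\zeta'=\zeta_{\rm tr}$ for the classifier and $\zeta'=\zeta_{\rm te}$ for the data gives the formula. Its right side depends only on $\lambda$, $\mu$ and the three ratios. □

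## C Proof of Theorem 3

Let $N$ be the Laplace transform of $\nu$. It is entire, and $N(\pm1/2)=1$.

The training law of $f$ is $\frac12\sum_y\lambda_y*\nu_y=\cosh(s/2)(\lambda*\nu)$. Hence $\Lambda N=\tilde\Lambda\tilde N$ on $|\mathrm{Re}\,z|\le1/2$. The testing law is $\frac14\sum_{y,y'}\lambda_y*\nu_{y'}$. Define
$$X(\xi)=\Lambda(z_\xi+1)N(z_\xi),\qquad Y(\xi)=\Lambda(z_\xi)N(z_\xi+1).$$
The two laws determine $X+Y$, and the training law determines $XY$. Therefore $(X-\tilde X)(X-\tilde Y)=0$ on $\mathbb R$.

Choose an open interval $I\ni0$ such that $\Lambda,N,\tilde\Lambda,\tilde N$ have no zeros in the rectangle $[-\frac12,\frac12]+iI$.

*Case 1: $X\ne\tilde Y$ somewhere in $I$.* By continuity, $X=\tilde X$ on a subinterval. Dividing by $(\Lambda N)(z_\xi+1)$ gives $N(z_\xi)/N(z_\xi+1)=\tilde N(z_\xi)/\tilde N(z_\xi+1)$ there. By the identity theorem, $N(z)\tilde N(z+1)=\tilde N(z)N(z+1)$ everywhere. So $N=\tilde N$ at the positive half-integers. Uniqueness gives $\nu=\tilde\nu$, and then $\lambda=\tilde\lambda$.

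*Case 2: $X=\tilde Y$ on $I$.* The same division shows that $p=\tilde\Lambda/N$ satisfies $p(z_\xi)=p(z_\xi+1)$ for $\xi\in I$. By Morera's theorem, $p$ extends to a holomorphic $1$-periodic function on $\mathbb R+iI$. Thus $pN$ continues $\tilde\Lambda$ along the whole real axis.

A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II, Theorem 5b). Applying this to the restrictions of $\tilde\lambda$ to the two half-lines shows that $\int e^{xu}d\tilde\lambda=p(x)N(x)$ for every real $x$. This is $O(e^{h|x|})$, so $\tilde\lambda$ has compact support. Since $p=1$ at the half-integers, uniqueness gives $\tilde\lambda=\nu$. Then $\tilde N=\Lambda$, so $\tilde\nu=\lambda$. In particular, $U$ is bounded in this case. □

## D Proof of Lemma 4

We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) in the following form.

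**Minimum modulus.** *Let $g$ be entire, with $g(0)=1$ and $|g|\le e^\beta$ on $|z|\le6R$. Let $0<\delta\le R$. Then $\log|g|\ge-C\beta\log(eR/\delta)$ on $|z|\le R$, outside a family of disks whose radii sum to at most $\delta$.*

The next lemma shows that if $F$ is small on a set of frequencies, then $W$ and $\tilde W$ have small relative difference at one of them.

**Lemma D.1.** *There is a universal constant $C_0\ge2$ with the following property. Let $h\ge2$, $t\ge1$ and $0<m\le t$. Let $E\subset[-t,t]$ be compact with Lebesgue measure $|E|\ge m$, and let $J\ge C_0t\log(et/m)$ be an integer. Suppose that*
$$|F(z_\xi)|\le\varepsilon:=\exp\big(-C_0h^2J\log(hJ/m)\big)\quad\text{for all }\xi\in E.$$
*Then:*

*(a) $|r(-1/2)-1|\le e^{-J}$.*

*(b) Some $\xi\in E$ satisfies $|r(z_\xi)-1|\le e^{-J}$ and $|W(z_\xi)|\ge e^{-C_0h^2J}$.*

*Proof.* Put $K=18J\lceil18h\rceil$, so that $324hJ\le K\le333hJ$.

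**Step 1: $F$ is small on a large disk.** For independent $S\sim\mu$ and $\tilde S\sim\tilde\mu$, we have $F(z)=\mathbb E[e^{z(S+\tilde S)}(e^S-e^{\tilde S})]$. Hence $|F^{(k)}|\le(2h)^ke^{5hK}$ on $|z|\le2K$.

Take $k=\lceil60hK\rceil$. Let $\xi_j$ be the least point with $|E\cap(-\infty,\xi_j]|=jm/k$, for $1\le j\le k$. Then $\xi_j\in E$ and $|\xi_j-\xi_l|\ge|j-l|m/k$. Interpolate $F$ at the points $z_{\xi_j}$. On $|z|\le2K$, Lagrange's formula bounds the interpolating polynomial by
$$\varepsilon\sum_{j=1}^k\frac{(4Kk/m)^{k-1}}{(j-1)!\,(k-j)!}\le\varepsilon\Big(\frac{8eK}m\Big)^k\le\varepsilon\, e^{Ch^2J\log(hJ/m)}.$$
The Hermite–Genocchi formula bounds the remainder by $e^{5hK}(8hK)^k/k!\le e^{-55hK}$. For large $C_0$, we obtain $|F|\le e^{-50hK}$ on $|z|\le2K$.

Summing (3) now gives the following implication for $|z|\le K$, where $j$ ranges over integers:
$$\min_{0\le j\le K}|W(z+j)|\ge e^{-4hK}\quad\Longrightarrow\quad\max_{0\le j\le K}|r(z+j)-r(z)|\le e^{-hK}.\tag{5}$$
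Since $W(x)\ge e^{-h|x|}$ for real $x$, this applies at $z=0$ and $z=-1/2$. In particular, $|r(j)-1|\le e^{-hK}$ for $0\le j\le K$.

**Step 2: a tilt at which $S$ is concentrated.** The function $\psi=\log W$ is convex on $\mathbb R$, with $|\psi'|\le h$. Divide $[0,K]$ into $\lceil18h\rceil$ intervals of length $18J$. On one of them, $\psi'$ increases by at most $1/9$. Let $x_0$ be its midpoint, which is an integer, and put
$$V(z)=e^{-\psi'(x_0)z}\frac{W(x_0+z)}{W(x_0)},\qquad\tilde V(z)=e^{-\psi'(x_0)z}\frac{\tilde W(x_0+z)}{W(x_0)}.$$
For real $|x|\le9J$, we have $1\le V(x)\le e^{|x|/9}$. By step 1, $|\tilde V-V|\le e^{J-hK}$ at the integers in $[-9J,9J]$.

Both functions are Laplace transforms of positive measures. They are therefore convex on $\mathbb R$ and bounded in modulus by their values at $\mathrm{Re}\,z$. On the strip $|\mathrm{Re}\,z|\le9J$, it follows that $|V(z)|\le e^{|\mathrm{Re}\,z|/9}$ and $|\tilde V(z)|\le2e^J$.

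**Step 3: comparison at that tilt.** Interpolate $\tilde V-V$ at the integers $-J,\dots,J$. On $|z|\le J$, the interpolating polynomial has modulus at most $e^{J-hK}(4J)^{2J}/(2J)!\le e^{5J-hK}$. The remainder is
$$\frac1{2\pi i}\oint_{|w|=9J}\frac{\tilde V(w)-V(w)}{w-z}\prod_{j=-J}^J\frac{z-j}{w-j}\,dw,$$
whose modulus is at most $\frac98\cdot3e^J\cdot4^{-2J-1}\le(e/16)^J$. Therefore, wherever $V(z)\ne0$,
$$|r(x_0+z)-1|\le e^{-3J/2}/|V(z)|\qquad(|z|\le J).\tag{6}$$
Since $V(-1/2)\ge1$, combining (6) with (5) at $z=-1/2$ proves (a).

**Step 4: a horizontal line avoiding small values.** Apply the minimum modulus theorem to $V$, with $R=\beta=2t$ and $\delta=m/8$. Outside the exceptional disks, and for large $C_0$,
$$|V(z)|\ge e^{-Ct\log(et/m)}\ge e^{-J/4}\qquad(|z|\le2t).$$

Next let $q=\lceil K/t\rceil+1$. Apply the theorem to each function $W(lt+z)/W(lt)$, for $0\le l<q$, with $R=2t$, $\beta=12ht$ and $\delta=m/(8q)$. The resulting lower bound on the log-modulus is
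$$-Cht\big(\log(et/m)+\log(K/t)\big).$$
This is at least $-2hK$ for large $C_0$, because $t\log(et/m)\le K/C_0$ and $K/t\ge C_0$. Also, $W(lt)\ge e^{-2hK}$. Hence $|W|\ge e^{-4hK}$ on the rectangle $[-\frac12,K]+i[-t,t]$, outside disks whose radii sum to at most $m/8$.

The imaginary parts of the points in all the exceptional disks form a set of measure at most $m/2$. Choose $\xi\in E$ outside this set. Then (5) and (6) both apply at $z_\xi$, and
$$|r(z_\xi)-1|\le e^{-hK}+e^{-5J/4}\le e^{-J}.$$
Finally, $|W(z_\xi)|\ge e^{-4hK}\ge e^{-C_0h^2J}$. □

*Proof of lemma 4.* Let $D(\xi)=\sum_\pm|G_\pm(i\xi)-\tilde G_\pm(i\xi)|$. Markov's inequality gives
$$\omega(D>e^{-L/2})\le e^{-L/2}.\tag{7}$$
Below, $\Lambda$, $G_\pm$ and their counterparts are evaluated at $i\xi$. By (1),
$$\Lambda\,F(z_\xi)=(G_--\tilde G_-)\tilde W(z_\xi)-(G_+-\tilde G_+)\tilde W(z_\xi+1).$$
A symmetric identity holds for $\tilde\Lambda$, so
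$$\max\{|\Lambda|,|\tilde\Lambda|\}\,|F(z_\xi)|\le e^{h/2}D(\xi).\tag{8}$$
Moreover, $G_+-\tilde G_+=W(z_\xi)\big(\Lambda-r(z_\xi)\tilde\Lambda\big)$. Since $|\tilde\Lambda|\le1$,
$$|\Lambda-\tilde\Lambda|\le|r(z_\xi)-1|+D(\xi)/|W(z_\xi)|.\tag{9}$$

**Accuracy.** Let $T=c_1L/(h^2\log h)$ for a small universal constant $c_1$. The claim is trivial if $T<2$, so assume $T\ge2$. Then $T$ and $h$ are both at most $c_1L$. Define the closed set
$$E_0=\{\xi:\ |\Lambda-\tilde\Lambda|\ge1/T,\ D(\xi)\le e^{-L/2}\}.$$
On $E_0$, (8) gives $|F(z_\xi)|\le2Te^{h/2-L/2}\le e^{-L/4}$. We claim that
$$|E_0\cap[-t,t]|<t^3/T^2\qquad(1\le t\le T).\tag{10}$$

Suppose that this fails at $t$. Put $m=t^3/T^2$, $\ell=\log(eT/t)$ and $J=\lceil2C_0t\ell\rceil$. Then $J\ge C_0t\log(et/m)$ and $\log(hJ/m)\le C\ell\log h$. Since $t\ell^2\le CT$, a small enough $c_1$ gives
$$C_0h^2J\log(hJ/m)\le CTh^2\log h\le L/4.$$
Lemma D.1(b) therefore applies to $E_0\cap[-t,t]$. At the resulting point, (9) yields $1/T\le e^{-J}+e^{-L/4}$. However, $J\ge t\ell\ge\log(eT)$ and $e^{-L/4}\le1/(2T)$, so the right side is less than $1/T$. This contradiction proves (10).

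By (10), $\omega(E_0\cap\{t/2<|\xi|\le t\})\le Ct/T^2$ for $1\le t\le T$, and $\omega(E_0\cap[-1,1])\le C/T^2$. Also, $\omega(|\xi|>T)\le C/T$. Summing over $t=T,T/2,T/4,\dots$ gives $\omega(E_0)\le C/T$. With (7), this shows that $\int|\Lambda-\tilde\Lambda|\,d\omega\le C/T$. The first bound now follows from (2).

**Separability.** Let $J=\lfloor c_2L/(h^2\log L)\rfloor$ for a small universal constant $c_2$. It suffices to show that $|B-\tilde B|\le Ce^{-J}$. We may assume that $J$ exceeds a large constant, that $B\ge\tilde B$, and that $B\ge e^{-J}$. Jensen's inequality gives
$$\frac1B\int|u|\,d\lambda\le2\log\Big(\frac1B\int e^{|u|/2}d\lambda\Big)\le2\log\frac2B\le4J.$$
Hence $|\Lambda(i\xi)|\ge B/2$ for $|\xi|\le m:=1/(8J)$.

By (7), the set $E=\{|\xi|\le m,\ D(\xi)\le e^{-L/2}\}$ has measure at least $m$. On $E$, (8) gives $|F(z_\xi)|\le2e^{J+h/2-L/2}\le e^{-L/4}$. Since $h,J\le L$, we also have $C_0h^2J\log(8hJ^2)\le L/4$ for small $c_2$. Lemma D.1(a) with $t=1$ gives $|r(-1/2)-1|\le e^{-J}$.

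Finally, $|G_\pm|\le e^h$ on $|\mathrm{Re}\,z|\le1/2$, so Cauchy's estimate shows that $D$ is $Ce^h$-Lipschitz. By (7), some $\xi$ with $|\xi|\le Ce^{-L/2}$ has $D(\xi)\le e^{-L/2}$. Thus $D(0)\le Ce^{h-L/2}$. Equation (9) at $\xi=0$ gives
$$|B-\tilde B|\le e^{-J}+Ce^{3h/2-L/2}\le Ce^{-J}.\qquad\square$$

## E Proof of the Upper Bounds in Theorem 5 and Corollary 5.1

Theorem 5 is the case $\eta=0$ and $\hat f=f$. Put $n_*=1/(\eta+1/n)$ and
$$v_j=\max\{y_j\hat f_j,\,-\tfrac12\log n_*\},\qquad\hat G_\pm(i\xi)=\frac2n\sum_{j:\,y_j=\pm1}e^{(\pm i\xi-1/2)v_j}.$$
The error $\hat G_\pm(i\xi)-G_\pm(i\xi)$ has three parts.

- *Sampling.* Each exponential has modulus at most $n_*^{1/4}$. The standard deviation is therefore at most $2n_*^{1/4}/\sqrt n\le2n_*^{-1/4}$.
- *Using $\hat f$ for $f$.* This changes a clipped exponential by at most $2n_*^{1/4}(1+|\xi|)^{1/2}\min\{1,|\hat f-f|\}^{1/2}$. The bias is at most $C(1+|\xi|)^{1/2}n_*^{-1/4}$.
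- *Clipping.* This changes an exponential of $yf$ by at most $2n_*^{-1/4}e^{-yf}$, and $\mathbb Ee^{-yf}\le e^h$ by (1).

Since $\int(1+|\xi|)^{1/2}d\omega<\infty$, we get $\mathbb E\|\hat G-G\|\le Ce^hn_*^{-1/4}$.

The space $L^1(\omega)$ is separable, so $\Theta_h$ contains a $d$-dense sequence. Let $\hat\theta$ be its first member whose distance to $\hat G$ is within $1/n$ of the infimum. This choice is measurable, and $d(\hat\theta,\theta)\le2\|\hat G-G\|+1/n$.

If $\log n_*\le24h^2$, all the claimed upper bounds are trivial. Otherwise $\mathbb E\,d(\hat\theta,\theta)\le Cn_*^{-1/8}$. Hence $d(\hat\theta,\theta)\le n_*^{-1/16}$, except with probability $Cn_*^{-1/16}$. Apply lemma 4 with $L=(\log n_*)/16$. Both targets lie in $[0,1]$, so the exceptional event contributes at most $Cn_*^{-1/16}$, which is absorbed in the stated bounds. □

## F Proof of the Lower Bounds in Theorem 5

We first construct two models with identical logit distributions and unbounded $S$. We then move $S$ into $[-h,h]$ at a very small cost. Throughout, $T\ge T_0$, where $T_0$ is a large universal constant.

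**Step 1: an exact ambiguity.** Let $\varepsilon=e^{-2\pi^2T}/4$. Consider even entire functions $\rho$ that are real on $\mathbb R$ and are $O(e^{-|\mathrm{Re}\,w|})$ on horizontal strips. Define
$$\mathcal K\rho(s)=(1+\varepsilon)\rho(s)+\frac\varepsilon2\big(\rho(s+2\pi i)+\rho(s-2\pi i)\big).$$
Shifting contours shows that $\mathcal K$ multiplies the Laplace transform on $|\mathrm{Re}\,z|\le1/2$ by
$$p(z)=1+\varepsilon(1+\cos2\pi z).$$
Since $p(\pm1/2)=1$, the operator $\mathcal K$ preserves $\int\cosh(s/2)\rho(s)\,ds$.

Let $\gamma$ be the $\mathcal N(0,1/T)$ density. Direct computation gives
$$\mathcal K\gamma=\big(1+\varepsilon+\tfrac14\cos2\pi Ts\big)\gamma\in[\tfrac12\gamma,\tfrac32\gamma].$$
Since $p(i\xi+\frac12)=p(i\xi-\frac12)$, comparing Fourier transforms yields
$$(\mathcal K\rho)_y*\gamma_{y'}=\rho_y*(\mathcal K\gamma)_{y'}\qquad\text{for all }y,y'=\pm1.\tag{11}$$

**Step 2: an envelope.** Let
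$$\kappa(w)=\int e^{-\xi^4+i\xi w}d\xi,\qquad g(w)=\int e^{-|v|}\kappa(w-v)^2dv.$$
Moving the first contour to $\mathrm{Im}\,\xi=\pm1$ gives $|\kappa(s+i\tau)|\le Ce^{-|s|+C|\tau|^{4/3}}$. The function $\kappa$ is even, real on $\mathbb R$ and not identically zero. So $g$ is even and entire, with
$$g(s)\ge ce^{-|s|},\qquad|g(s+i\tau)|\le Ce^{-|s|+C|\tau|^{4/3}}.$$
Both $e^{-|v|}$ and $\kappa^2$ have nonnegative Fourier transforms, so $g(s)=\int e^{i\xi s}\sigma(d\xi)$ for a finite positive measure $\sigma$. Cauchy's estimate on a circle of radius $j^{3/4}$ gives
$$|g^{(j)}(s+i\tau)|\le(Cj^{1/4})^je^{-|s|}\qquad(j\ge1,\ |\tau|\le4\pi).\tag{12}$$

**Step 3: the invariant features.** We compare $\lambda=\mathcal K\rho/Z$ with $\tilde\lambda=\rho/Z$, where $Z=\int\cosh(s/2)\rho(s)\,ds$.

*For separability,* take $\rho=g$. Then $\mathcal Kg=(1+O(\varepsilon))g$ is positive. We have $B/\tilde B=p(0)=1+2\varepsilon$, and $\tilde B$ is a positive constant. Therefore
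$$|B-\tilde B|\ge ce^{-2\pi^2T}.\tag{13}$$

*For accuracy,* use the Fejér kernel $\varphi(w)=\int_{-T}^T(1-|\xi|/T)e^{i\xi w}d\xi$. It is nonnegative on $\mathbb R$, has integral $2\pi$, and satisfies $|\varphi(s+i\tau)|\le Te^{T|\tau|}$. Put $b(w)=g(w)\varphi(w)e^{5iTw}$ and
$$\rho(w)=g(w)(1+\varphi(w))+\varepsilon^{-1}\big(b(w+2\pi i)+b(-w+2\pi i)\big).$$
This function is even, entire and real on $\mathbb R$. For $0\le\tau\le4\pi$, we have $|b(s+i\tau)|\le CTe^{-4T\tau-|s|}$. Applied to the second term of $\rho$, the two shifts in $\mathcal K$ produce
$$\tfrac12\big(b(s)+b(-s)+b(s+4\pi i)+b(-s+4\pi i)\big).$$
Both $8\pi-2\pi^2$ and $2\pi^2-2\pi$ exceed $5$. Hence, uniformly on $\mathbb R$,
$$\rho=g\,\big(1+\varphi+O(Te^{-5T})\big),\qquad\mathcal K\rho=g\,\big(1+\varphi+\varphi\cos5Ts+O(Te^{-5T})\big).$$
Both functions are positive, and $c\le Z\le C$. Furthermore,
$$\int e^{-|s|/2}g(s)\varphi(s)\cos(5Ts)\,ds=\int\!\!\int_{-T}^T\frac{1-|\xi'|/T}{(\xi+\xi'+5T)^2+1/4}\,d\xi'\,\sigma(d\xi)\ge\frac{\sigma([-T,T])}{50T}.$$
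By (2),
$$|A^*-\tilde A^*|\ge c/T.\tag{14}$$

We also need derivative bounds. In the accuracy construction, $\rho$ and $\mathcal K\rho$ are sums of boundedly many terms of the form $g(s+i\tau)\int e^{i\xi s}\sigma'(d\xi)$. In each term $|\tau|\le4\pi$, and $\sigma'$ is a complex measure on $[-6T,6T]$ of total variation at most $CT$. By (12) and Leibniz's rule, for any $k\ge1$, both $\lambda$ and $\tilde\lambda$ satisfy
$$|\lambda^{(j)}(s)|\le CTM^je^{-|s|}\qquad(0\le j\le2k)\tag{15}$$
with $M=C(T+k^{1/4})$. In the separability construction, (15) holds with $M=Ck^{1/4}$.

**Step 4: making $S$ bounded.** Let $\gamma'$ be either $\gamma$ or $\mathcal K\gamma$, and put $k=\lfloor Th^2/24\rfloor$. Let $\nu$ be the Gauss quadrature of $\gamma'$ with $k+1$ nodes. It is positive and even, and it has the same moments as $\gamma'$ through degree $2k+1$.

We check that $\nu$ is supported in $[-h,h]$. If $x$ is a node and $q$ is its Lagrange basis polynomial, exactness gives $x=\int sq^2\gamma'/\int q^2\gamma'$. Hence
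$$x^2\le\frac{\int s^2q^2\gamma'}{\int q^2\gamma'}\le3\,\frac{\int s^2q^2\gamma}{\int q^2\gamma}\le\frac{12(k+1)}T\le h^2.$$
The third inequality follows from the three-term recurrence for Hermite polynomials, since $\deg q=k$.

The density of $\lambda_y*\nu_{y'}$ at $u$ is $\int H(u,s)\,\nu(ds)$, where $H(u,s)=e^{y's/2}e^{y(u-s)/2}\lambda(u-s)$. By (15),
$$\int|\partial_s^{2k}H(u,s)|\,du\le CT(M+1)^{2k}e^{|s|/2}.$$
Expand $H$ in $s$ about $0$ through degree $2k-1$. The polynomial terms have the same integral under $\nu$ and $\gamma'$. Both measures integrate $s^{2k}e^{|s|/2}$ to at most $Ce^{h/2}(4k/T)^k$. For $\nu$ this follows from exactness, and for $\gamma'$ from the Cauchy–Schwarz inequality. Therefore
$$\|\lambda_y*\nu_{y'}-\lambda_y*\gamma'_{y'}\|_1\le CTe^{h/2}\frac{(M+1)^{2k}(4k/T)^k}{(2k)!}\le\Big(\frac{CM^2}{Tk}\Big)^k.\tag{16}$$
The same bound holds for $\tilde\lambda$.

In the separability construction, $CM^2/(Tk)\le1/(Th)$ for large $T_0$. The error in (16) is then at most
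$$\delta_B=e^{-cTh^2\log(Th)}.$$
In the accuracy construction, $M^2/(Tk)\le C/h$. If $h$ exceeds a universal constant $h_0$, the error is at most
$$\delta_A=e^{-cTh^2\log h}.$$
For $2\le h\le h_0$, we instead take $\nu$ to be the restriction of $\gamma'$ to $[-h,h]$. The error is then at most $C\int_{|s|>h}e^{|s|/2}\gamma\le Ce^{-Th^2/4}$. This is again at most $\delta_A$ after decreasing $c$.

**Step 5: conclusion.** Pair $\lambda$ with the bounded replacement of $\gamma$, and pair $\tilde\lambda$ with that of $\mathcal K\gamma$. Let $\delta$ denote $\delta_A$ or $\delta_B$, as appropriate.

Both $\gamma$ and $\mathcal K\gamma$ integrate $\cosh(s/2)$ to $e^{1/(8T)}$. Comparing total masses in step 4 shows that the replacements change this value by at most $\delta$. Normalize each replacement so that it integrates $\cosh(s/2)$ to $1$. By (11), the four convolutions $\lambda_y*\nu_{y'}$ of the two models then differ by at most $C\delta$ in $L^1$.

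Now apply (4) to obtain two four-group models with $\zeta=1/(1+e^{-h})$. Since $h\ge2$, each $Q_a$ is a linear combination of $\nu_+$ and $\nu_-$ with bounded coefficients. So the laws of $f$ within each group differ by at most $C\delta$. The laws of $n$ logits from each group therefore differ by at most $Cn\delta$ in total variation.

For accuracy, take $T=T_0+C'\log n/(h^2\log h)$. For separability, take $T=T_0+C'\log n/(h^2\log\log n)$, and note that $\log(Th)\ge\frac12\log(Th^2)\ge\frac14\log\log n$. In both cases, $Cn\delta\le1/2$ for a large universal constant $C'$. By Le Cam's two-point inequality, every estimator has expected error at least one eighth of the gap under one of the two models. The gaps (14) and (13) give the two lower bounds.

A test sample of size $n$ can be simulated from $n$ logits per group, so the bounds also hold for estimators that observe only the testing pairs. □
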